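\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\midp}{mid}

\title{Multiple Follower Stackelberg Equilibria without Monotonicity:\\ Optimal Deterministic and Randomized First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider games in which a leader moves first and $k$ followers answer with a Nash equilibrium. We count the gradient evaluations of individual cost functions needed to reach an $\epsilon$-stationary Stackelberg equilibrium. Existing fully first-order methods need a strongly monotone subgame: Niu, Wang and Ziani state a bound of $O(k^2\epsilon^{-6-\alpha})$, and Ho, Niu, Vitercik and Wang obtain $\widetilde O(k^2\epsilon^{-2})$.

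We remove monotonicity and determine the complexity up to absolute constants, separately for deterministic and for randomized algorithms. In place of monotonicity we ask that the inverse Jacobian of the subgame be bounded, by $\kappa$ say, along the equilibrium branch being followed. When each player's cost has unit smoothness constants, the dimension-free complexity is
\[
\Theta(k^{3}\kappa^4\epsilon^{-2})\ \text{ for deterministic algorithms},\qquad \Theta(k^{5/2}\kappa^4\epsilon^{-2})\ \text{ for randomized ones}.
\]
Both lower bounds already hold for strongly monotone subgames. Thus monotonicity does not lower the worst-case cost, while sampling followers lowers it by a factor $\sqrt k$. Under the normalization of the earlier papers, which fix the constants of the whole subgame, our method needs $O(k\epsilon^{-2})$ evaluations.
\end{abstract}

\section{Introduction}
A regulator who sets tolls, or a platform that sets fees, acts before a population of agents who then compete with each other. Stackelberg games with several followers model this situation. The leader's cost depends on her decision both directly and through the equilibrium that it induces.

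Minimizing that cost is a bilevel problem whose lower level is a game. The leader's gradient contains the inverse Jacobian of the game, which is expensive to form. Niu, Wang and Ziani \cite{NWZ} therefore asked for methods that use only gradients of the players' costs. Their main theorem states a bound of $O(k^2\epsilon^{-6-\alpha})$ evaluations for strongly monotone subgames. Their open problems include relaxing strong monotonicity, proving lower bounds, and improving the dependence on $k$.

The best later bound that we know of is $\widetilde O(k^2\epsilon^{-2})$ \cite{HNVW}. Two limitations remain. Strong monotonicity is still assumed, and it fails even for two quadratic players who interact strongly. Also, the Lipschitz constants of the whole subgame are treated as fixed. When only the individual costs are uniformly smooth, these constants can grow like $\sqrt k$, so the stated bounds hide part of the price of having many followers.

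\subsection{Our Contributions}
\begin{itemize}[leftmargin=*]
\item First, we give a fully first-order method that needs no monotonicity (Theorem~\ref{thm:upper}). The subgame may have several equilibria, and gradient play may diverge. The method follows any uniformly nondegenerate branch of equilibria from a nearby starting point. If the Jacobian is uniformly nondegenerate everywhere, any starting point will do.
\item Second, we show that querying one random follower at a time reduces the cost by a factor of up to $\sqrt k$. The output is always correct; only the running time is random.
\item Third, we prove matching lower bounds for deterministic and for randomized algorithms (Theorem~\ref{thm:lower}). They are tight jointly in $k$, $\epsilon$ and all the regularity constants. In particular, no deterministic method can match the sampling method, even on strongly monotone subgames.
\end{itemize}

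\begin{center}
\begin{tabular}{llll}
\hline
 & Subgame & Subgame constants fixed & Player constants fixed\\ \hline
\cite{NWZ} & strongly monotone & $O(k^2\epsilon^{-6-\alpha})$ & --\\
\cite{HNVW} & strongly monotone & $\widetilde O(k^2\epsilon^{-2})$ & --\\
Here, deterministic & regular & $\Theta(k\epsilon^{-2})$ & $\Theta(k^3\kappa^4\epsilon^{-2})$\\
Here, randomized & regular & $\Theta(k\epsilon^{-2})$ & $\Theta(k^{5/2}\kappa^4\epsilon^{-2})$\\ \hline
\end{tabular}
\end{center}
The lower bounds use high-dimensional actions. In moderate dimension, a further factor of the condition number can be saved (Proposition~\ref{prop:lazy}).

\subsection{Related Work}
\paragraph{Smooth Games and Linear Systems}
Player sampling and block-coordinate methods for monotone or Minty-type problems are studied in \cite{DJ,Dia}. We instead apply accelerated coordinate descent \cite{Nes} to the normal equations of a linearized game, which gives the accelerated Kaczmarz method of \cite{LS}. We use it inside an inexact Newton method \cite{DES} with a damping rule like that of \cite{PT}. A gap between deterministic and randomized algorithms is known for convex finite sums \cite{WS}. From that work we take two ideas: hide each link of a chain among components that have not been queried, and use parallel chains against randomized algorithms.

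\paragraph{Stackelberg Games}
Implicit differentiation handles several followers with second-order information \cite{Wang,Gro}. The closest works to ours are \cite{NWZ} and \cite{HNVW}. Ho et al.\ \cite{HNVW} observe that a first-order method must recover the \emph{transpose} of the game Jacobian. They do so by differencing each cost in its owner's action, and we use the same device. They also obtain $O(k\epsilon^{-2})$ for symmetric Jacobians, and they follow local branches under local strong monotonicity.

\paragraph{Bilevel Optimization}
For one strongly convex follower, the fully first-order method of \cite{Kwon} was sharpened to $\widetilde O(\epsilon^{-2})$ in \cite{CMZ}. Chen, Ji and Zhang \cite{CJZ} give the bounds $\widetilde O(\kappa^{7/2}\epsilon^{-2})$ and $\Omega(\kappa^{5/2}\epsilon^{-2})$. Warm starts and finite differences for the adjoint variable appear in \cite{JYL} and \cite{YXJ}, respectively. Our regularity condition is a form of the uniform constraint qualification of equality-constrained optimization, where $O(\epsilon^{-2})$ iteration bounds are known given Jacobians and linear solves \cite{GEB}.

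Our lower bounds use the zero-chains and radial regularization of \cite{CDHS}. As in \cite{CJZ}, an amplifying lower-level chain is nested inside a nonconvex chain. As in \cite{PY}, a hard function is passed through a bounded coupling with a scalar lower-level variable. Conditioning on products with a Haar matrix is a standard technique; see \cite{DEM}.

\section{Preliminaries}
Norms are Euclidean or operator norms, and $\sigma_{\min}$ is the least singular value. The letters $C$ and $c$ in bounds denote positive absolute constants, which may change between occurrences. The same holds for the constants hidden by $O(\cdot)$ in formal statements.

\subsection{Smooth Regular Game}
The leader chooses $x\in\R^{n_0}$. Follower $i\in[k]$ chooses $y_i\in\R^{n_i}$ and pays $g_i(x,y)$, where $y=(y_1,\dots,y_k)\in\R^N$. Let $V_i=\nabla_{y_i}g_i$ and $V=(V_1,\dots,V_k)$. We write $DV$ for the Jacobian of $V$ in $z=(x,y)$, and $J$ for its Jacobian in $y$.

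\begin{definition}
The subgame is \emph{$\mu$-strongly monotone} if $\ip{u}{J(z)u}\ge\mu\|u\|^2$ for all $z$ and $u$. It is \emph{$\mu$-regular at $z$} if $\sigma_{\min}(J(z))\ge\mu$.
\end{definition}

A strongly monotone subgame is regular everywhere. The converse fails. For $g_i=\frac12y_i^2+2y_1y_2-xy_i$ with $i=1,2$, the matrix $J$ is symmetric with eigenvalues $3$ and $-1$. This subgame is $1$-regular and is not monotone.

\subsection{Stackelberg Game}
The leader pays $f(x,y)$. An algorithm is given a starting point $(x^0,y^0)$ and the constants below.

\begin{assumption}[Regular branch]\label{a:reg}
Each $g_i$ is $\mu$-strongly convex in $y_i$. There is a continuous map $y^*$ such that, for every $x$, the profile $y^*(x)$ is a Nash equilibrium and the subgame is $\mu$-regular at $(x,y^*(x))$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
The maps $\nabla f$, $\nabla g_i$ and $\nabla^2g_i$ are Lipschitz in $(x,y)$ with constants $\ell_{f,1}$, $\ell_{g,1}$ and $\ell_{g,2}$. The maps $V$ and $DV$ are Lipschitz with constants $L\in[\ell_{g,1},\sqrt k\,\ell_{g,1}]$ and $\rho\in(0,\sqrt k\,\ell_{g,2}]$.
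\end{assumption}

\begin{assumption}[Lipschitzness and gap]\label{a:lip}
We have $\|\nabla_yf\|\le\ell_{f,0}$. The function $F(x)=f(x,y^*(x))$ satisfies $F(x^0)-\inf F\le\Delta$.
\end{assumption}

Call $(x,y)$ \emph{admissible} if $\|y-y^*(x)\|\le\mu/(2\rho)$ and $\|V(x,y)\|\le\mu^2/(12\rho)$.

\begin{assumption}[Start]\label{a:start}
Either the subgame is $\mu$-regular at $(x^0,y)$ for all $y$, or $(x^0,y^0)$ is admissible.
\end{assumption}

Strong monotonicity implies Assumptions~\ref{a:reg} and~\ref{a:start}. When there are several equilibria, an admissible start tells the algorithm which branch is meant. The values $L=\sqrt k\,\ell_{g,1}$ and $\rho=\sqrt k\,\ell_{g,2}$ are always valid, so the second sentence of Assumption~\ref{a:smooth} is no restriction. The analysis in \cite{NWZ} corresponds to $L=\ell_{g,1}$ and $\rho=\ell_{g,2}$. Like that analysis, we use unconstrained optimality conditions and a bound on $\nabla_yf$. We do not impose its joint convexity in $(x,y_i)$ or its bound on $\nabla_xg_i$.

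\begin{definition}[following \cite{NWZ}]
A pair $(x,y)$ is an \emph{$\epsilon$-stationary Stackelberg equilibrium} if $\|\nabla F(x)\|\le\epsilon$ and $g_i(x,y)\le\min_{y_i'}g_i(x,y_i',y_{-i})+\epsilon$ for all $i$.
\end{definition}

A \emph{query} returns the exact value and gradient of one of $f,g_1,\dots,g_k$ at one point. We put
\[
\kappa_g=\frac{\ell_{g,1}}\mu,\qquad \kappa_V=\frac L\mu,\qquad \Lambda=\ell_{f,1}+\frac{\rho\,\ell_{f,0}}\mu,\qquad T_\epsilon=\frac{\kappa_V^2\Lambda\Delta}{\epsilon^2}.
\]
Note that $1\le\kappa_g\le\kappa_V\le\sqrt k\,\kappa_g$.

\section{Stackelberg Games with Multiple Followers}
By convexity in each player's own action, the Nash equilibria are the zeros of $V(x,\cdot)$. The implicit function theorem shows that $y^*$ is $C^1$, with $\|\nabla y^*\|\le\kappa_V$, and that
\[
\nabla F(x)=\nabla_xf-(\nabla_xV)^\top J^{-\top}\nabla_yf\qquad\text{at }(x,y^*(x)).
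\]
There are two obstacles to evaluating this formula. The first is that, without monotonicity, gradient play need not approach $y^*(x)$.

The second is that $J^{-\top}$ carries the followers' influence on one another, which separate value-function penalties can miss. Take $f=\sin y_2$, $g_1=\frac12y_1^2-xy_1$ and $g_2=\frac12y_2^2-y_1y_2$. This subgame is strongly monotone and $F(x)=\sin x$. Yet the update direction printed in \cite[Section 4.2]{NWZ} is zero under exact inner solves, because $f$ does not perturb $y_1$ and $g_2$ does not contain $x$. This agrees with the remark in \cite{HNVW} that the earlier first-order approach needs a block-diagonal Jacobian. Our proofs do not use the analysis of \cite{NWZ}.

\section{The Fully First-order Method}
\subsection{Reformulation}
We impose the equation $V(x,y)=0$ with a vector multiplier:
\[
\cL(z,v)=f(z)+\ip{v}{V(z)}.
\]

\begin{lemma}\label{lem:lag}
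If $\|v\|\le4\ell_{f,0}/\mu$, then $\nabla_z\cL(\cdot,v)$ is $4\Lambda$-Lipschitz. Moreover, for all $z$ and $x'$,
\[
\|\nabla F(x')-\nabla_x\cL(z,v)\|\le 8\kappa_V\Lambda\,\|z-(x',y^*(x'))\|+\kappa_V\|\nabla_y\cL(z,v)\|.
\]
\end{lemma}
\begin{proof}
The Lipschitz constant is at most $\ell_{f,1}+\rho\|v\|\le4\Lambda$. Since $F(x)=\cL((x,y^*(x)),v)$ for all $x$, we have $\nabla F(x')=\nabla_x\cL+\nabla y^*(x')^\top\nabla_y\cL$ at $(x',y^*(x'))$. Move both gradients of $\cL$ to $z$ and use $1+\kappa_V\le2\kappa_V$.
\end{proof}

Fix a tolerance $\zeta>0$ and let $h=2\zeta/\rho$. For a unit vector $u$, and a unit vector $v_i$ supported on the block $y_i$,
\[
\frac{V_i(z+hu)-V_i(z)}h=\int_0^1\! DV_i(z+thu)\,u\,dt,\qquad
\frac{\nabla g_i(z+hv_i)-\nabla g_i(z)}h=\int_0^1\! DV_i(z+thv_i)^\top v_i\,dt .
\]
The second identity uses the symmetry of $\nabla^2g_i$. Hence two queries to $g_i$ multiply $DV_i(z)$, or its transpose, by any vector, with error at most $\zeta$ times the norm of that vector. In particular, $2k+1$ queries give an estimate $G(z,v)=(G_x,G_y)$ with
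\begin{equation}\label{eq:G}
\|G(z,v)-\nabla_z\cL(z,v)\|\le\sqrt k\,\zeta\|v\|.
\end{equation}

\subsection{Algorithm}
\paragraph{Intuition}
By Lemma~\ref{lem:lag}, it is enough to keep the residuals $V$ and $\nabla_y\cL$ small. A short step of the leader leaves both within a constant factor of their targets. A few linear solves of constant relative accuracy then restore them. These solves go through $JJ^\top$, which is positive definite whether or not the subgame is monotone. Its diagonal blocks have norm at most $\ell_{g,1}^2$, even when its own norm is $k\ell_{g,1}^2$. This is why sampling followers helps.

The parameters are
\[
r=\frac{\epsilon}{256\kappa_V\Lambda},\qquad \eta=\frac r{\kappa_V},\qquad \delta=\frac{\epsilon}{32\kappa_V},\qquad
\zeta=\min\Big\{\frac{\mu}{(4k\kappa_V)^{C_0}},\ \frac{\mu\delta}{64\sqrt k\,\ell_{f,0}}\Big\},
\]
where $C_0$ is a large absolute constant. The next lemma is proved in Appendix~\ref{app:missing}.

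\begin{lemma}\label{lem:solve}
Suppose $\sigma_{\min}(J(z))\ge\mu/2$, and let $A$ be $J(z)$ or $J(z)^\top$. There is a routine $\textsc{Solve}(A,q)$ whose output $u$ satisfies $\|Au-q\|\le\|q\|/8$
\begin{enumerate}[label=(\alph*),nosep]
\item with probability at least $1/2$, using $O(k\kappa_g)$ queries, in its randomized mode;
\item always, using $O(k\kappa_V)$ queries, in its deterministic mode.
\end{enumerate}
\end{lemma}

\paragraph{Algorithm}
We use two kinds of trial. A rejected trial changes nothing.
\begin{itemize}[leftmargin=*]
\item \emph{Newton trial.} Let $q=V(x,y)$, $u=\textsc{Solve}(J,q)$ and $\gamma=\min\{1,\mu^2/(12\rho\|q\|)\}$. Accept $y\leftarrow y-\gamma u$ if $\|u\|\le3\|q\|/\mu$ and $\|V(x,y-\gamma u)\|\le(1-\gamma/2)\|q\|$.
\item \emph{Adjoint trial.} Let $q=G_y(z,v)$ and $u=\textsc{Solve}(J^\top,q)$. Accept $v\leftarrow v-u$ if $\|v-u\|\le4\ell_{f,0}/\mu$ and $\|G_y(z,v-u)\|\le\|q\|/2$.
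\end{itemize}

\begin{algorithm}[ht]
\caption{First-order tracking of a regular equilibrium branch}\label{alg}
\begin{algorithmic}[1]
\State $z=(x,y)\gets(x^0,y^0)$ and $v\gets0$
\Loop
\State\label{l:newton} Make Newton trials while $\|V(z)\|>\mu r$.
\State\label{l:adj} Make adjoint trials while $\|G_y(z,v)\|>\delta$.
\State\label{l:test} If $\|G_x(z,v)\|\le3\epsilon/4$, leave the loop.
\State\label{l:step} $x\gets x-\eta\,G_x(z,v)/\|G_x(z,v)\|$
\EndLoop
\State\label{l:final} Make Newton trials while $\|V(z)\|>\sqrt{2\mu\epsilon}$, then return $(x,y)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
Let $V^0=V(x^0,y^0)$. The cost of starting and finishing is measured by
\[
T_0=1+\frac{\rho\|V^0\|}{\mu^2}+\log^+\frac{\|V^0\|}{\mu r}+\log^+\frac{\ell_{f,0}}\delta+\log^+\frac{\mu r^2}\epsilon,
\]
which grows only logarithmically as $\epsilon\to0$.

\begin{theorem}\label{thm:upper}
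Let Assumptions~\ref{a:reg}--\ref{a:start} hold and let $0<\epsilon\le\kappa_V\ell_{f,0}$. Algorithm~\ref{alg} stops almost surely, and its output is an $\epsilon$-stationary Stackelberg equilibrium. The number of queries is
\begin{enumerate}[label=(\alph*),nosep]
\item $O\big(k\kappa_g(T_\epsilon+T_0)\big)$ in expectation, in the randomized mode;
\item $O\big(k\kappa_V(T_\epsilon+T_0)\big)$, in the deterministic mode.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch}
We show that the acceptance tests keep the iterates near the branch, whatever \textsc{Solve} returns. We then show that each step of the leader lowers $F$ by $\eta\epsilon/2$ and is followed by at most four accepted trials. Say that \textsc{Solve} \emph{succeeds} if it meets the bound in Lemma~\ref{lem:solve}. The multiplier always satisfies $\|v\|\le4\ell_{f,0}/\mu$, so the error in \eqref{eq:G} is at most $\delta/16$.

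\begin{lemma}\label{lem:trial}
\begin{enumerate}[label=(\roman*),nosep]
\item At an admissible point, $\sigma_{\min}(J)\ge\mu/2$ and $\|y-y^*(x)\|\le\frac43\|V\|/\mu$.
\item If $\sigma_{\min}(J)\ge\mu/2$ and \textsc{Solve} succeeds, a Newton trial is accepted.
\item An accepted Newton trial at an admissible point reduces $\|V\|$ by at least half and gives an admissible point.
\item At an admissible point with $\delta<\|G_y\|\le\ell_{f,0}$, an adjoint trial is accepted if \textsc{Solve} succeeds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $e=\|y-y^*(x)\|\le\mu/(2\rho)$. Then $\sigma_{\min}(J)\ge\mu-\rho e\ge\mu/2$. Taylor expansion at $y^*(x)$ gives $\|V\|\ge\mu e-\rho e^2/2\ge\frac34\mu e$.

(ii) We have $\|u\|\le\frac2\mu\cdot\frac98\|q\|\le3\|q\|/\mu$. Therefore
\[
\|V(x,y-\gamma u)\|\le(1-\gamma)\|q\|+\frac\gamma8\|q\|+\frac{9\rho\gamma^2\|q\|^2}{2\mu^2}\le\Big(1-\frac\gamma2\Big)\|q\|.
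\]

(iii) Here $\gamma=1$. By (i), the new distance to $y^*(x)$ is at most $(\frac43+3)\|q\|/\mu\le\mu/(2\rho)$.

(iv) The new true residual satisfies $\|\nabla_yf+J^\top(v-u)\|\le\|q\|/8+\delta/16\le\ell_{f,0}$. By (i), $\|v-u\|\le4\ell_{f,0}/\mu$. So the new estimate has norm at most $\|q\|/8+\delta/8\le\|q\|/2$.
\end{proof}

\subsection{Error Decomposition}
\begin{lemma}\label{lem:err}
Suppose that $z$ is admissible, $\|V(z)\|\le\mu r$ and $\|G_y(z,v)\|\le\delta$. Then $\|\nabla F(x')-G_x(z,v)\|\le\epsilon/4$ whenever $\|x'-x\|\le\eta$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:trial}(i) gives $\|z-(x',y^*(x'))\|\le\eta+2r+\kappa_V\eta\le4r$. By Lemma~\ref{lem:lag} and \eqref{eq:G}, the error is at most
\[
\underbrace{32\kappa_V\Lambda r}_{\text{equilibrium}}+\underbrace{\tfrac{17}{16}\kappa_V\delta}_{\text{multiplier}}+\underbrace{\tfrac1{16}\delta}_{\text{differencing}}\le\frac\epsilon4 .\qedhere
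\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound on $\epsilon$ gives $r\le\mu/(256\rho)$ and $5\delta\le\ell_{f,0}$.

\emph{First iteration.} Suppose the subgame is $\mu$-regular at every $(x^0,y)$. Hadamard's theorem states that a $C^1$ map of $\R^N$ into itself with uniformly bounded inverse Jacobian is a diffeomorphism \cite[5.3.10]{OR}. So $V(x^0,\cdot)$ has a $1/\mu$-Lipschitz inverse, and $(x^0,y)$ is admissible once $\|V\|\le\mu^2/(12\rho)$. Until then, each accepted trial lowers $\|V\|$ by at least $\mu^2/(24\rho)$. In either case of Assumption~\ref{a:start}, Lemma~\ref{lem:trial}(iii) now shows that Line~\ref{l:newton} ends at an admissible point after $O(T_0)$ accepted trials. Line~\ref{l:adj} starts from $G_y=\nabla_yf$, so it also accepts $O(T_0)$ trials.

\emph{Later iterations.} After Line~\ref{l:step} we have $\|y-y^*(x)\|\le2r+\kappa_V\eta=3r$ and $\|V\|\le\mu r+L\eta=2\mu r$. So the point is admissible. Line~\ref{l:newton} accepts at most one trial, of length at most $6r$. Thus $z$ moves by at most $7r$ between two executions of Line~\ref{l:adj}. Since $\Lambda r=\delta/8$, that line starts with
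\[
\|G_y\|\le\delta+2\cdot\frac\delta{16}+4\Lambda\cdot7r\le5\delta ,
\]
and it accepts at most three trials.

\emph{Descent.} Lemma~\ref{lem:err} applies at Line~\ref{l:test}. If the test passes, $\|\nabla F(x)\|\le\epsilon$. Otherwise the derivative of $F$ in the step direction is at most $-\epsilon/2$ along the whole step. So there are at most $2\Delta/(\eta\epsilon)=512\,T_\epsilon$ steps. Line~\ref{l:final} accepts $O(T_0)$ trials. Afterwards, strong convexity bounds follower $i$'s gain from deviating by $\|V_i\|^2/(2\mu)\le\epsilon$.

\emph{Cost.} On every run, $O(T_\epsilon+T_0)$ trials are accepted. By Lemmas~\ref{lem:solve} and~\ref{lem:trial}, each trial is accepted with conditional probability at least $1/2$, and always in the deterministic mode. A trial costs one call to \textsc{Solve} and $O(k)$ further queries. The tests in each iteration cost $O(k)$ queries.
\end{proof}

When $N$ is moderate, it pays to store the Jacobian and reuse it, as lazy Newton methods do \cite{DCJ}.

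\begin{proposition}\label{prop:lazy}
Under the hypotheses of Theorem~\ref{thm:upper}, a deterministic algorithm finds an $\epsilon$-stationary Stackelberg equilibrium with $O\big(kT_\epsilon+N(T_0+\rho L\Delta/(\mu^2\epsilon))\big)$ queries.
\end{proposition}
\begin{proof}
Differencing row by row with tolerance $\mu/(40\sqrt N)$ gives $\widehat J$ with $\|\widehat J-J\|\le\mu/40$, using $2N$ queries. Recompute $\widehat J$ before a trial if $z$ is farther than $\mu/(40\rho)$ from where it was last computed. At every trial we then have $\|\widehat J-J\|\le\mu/20$ and $\sigma_{\min}(\widehat J)\ge9\mu/20$. Multiplying by $\widehat J^{-1}$ or $\widehat J^{-\top}$ leaves relative residual at most $1/9$, so it replaces \textsc{Solve} without any query. The first iteration and Line~\ref{l:final} cause $O(T_0)$ recomputations. The rest of the path has length at most $7r\cdot512\,T_\epsilon=14\kappa_V\Delta/\epsilon$, which bounds the number of the others.
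\end{proof}

\section{Lower Bounds}
Algorithms in this section may choose their queries and output $\hat x$ by arbitrary measurable rules.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $k\ge2$, and fix positive constants as in Assumptions~\ref{a:reg}--\ref{a:lip}, with $\kappa_g\ge8000$. Let
\[
0<\epsilon\le c\,\kappa_V\min\Big\{\sqrt{\ell_{f,1}\Delta},\ \frac{\ell_{f,0}^3}{\Lambda\Delta}\Big\}.
\]
Consider the finite-dimensional games that satisfy these assumptions, have a $\mu$-strongly monotone subgame, and start at $y^0=y^*(x^0)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Every randomized algorithm with at most $c\,k\kappa_gT_\epsilon$ queries has $\|\nabla F(\hat x)\|>\epsilon$ with probability at least $3/4$ on one of these games.
\item Every deterministic algorithm with at most $c\,k\kappa_VT_\epsilon$ queries has $\|\nabla F(\hat x)\|>\epsilon$ on one of these games.
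\end{enumerate}
\end{theorem}

By Markov's inequality, part (a) also bounds the expected cost of an algorithm that is always correct. So both leading terms of Theorem~\ref{thm:upper} are optimal.

\begin{corollary}
Let $\ell_{f,0}=\ell_{f,1}=\ell_{g,1}=\ell_{g,2}=\Delta=1$ and $\|V^0\|\le\sqrt k$, with no further restriction on $L$ and $\rho$. Let $k\ge2$, $\kappa=1/\mu\ge8000$ and $\epsilon\le c$. The deterministic query complexity is $\Theta(k^3\kappa^4\epsilon^{-2})$ and the randomized one is $\Theta(k^{5/2}\kappa^4\epsilon^{-2})$. This holds under Assumptions~\ref{a:reg}--\ref{a:start}, and also for the strongly monotone subclass.
\end{corollary}
\begin{proof}
Take $L=\rho=\sqrt k$. Then $\kappa_V=\sqrt k\,\kappa$, $\Lambda=1+\kappa_V$, $T_\epsilon=\Theta(k^{3/2}\kappa^3\epsilon^{-2})$ and $T_0=O(T_\epsilon)$. Apply the two theorems.
\end{proof}

\subsection{Proof Sketch}
The leader must discover $T\asymp T_\epsilon$ hidden directions in order. Each one becomes visible only after the previous one has been traced through a linear relay operated by the followers. Against randomized algorithms, the relay has $\Theta(k)$ parallel lines of length $\Theta(\kappa_g)$. Against deterministic algorithms it has one line, each of whose links is shared by a constant fraction of the followers. Sharing allows length $\Theta(\kappa_V)$, and an adversary gives each link to followers who have not just been queried.

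The next lemma supplies the outer function. It is split into bounded pieces at different scales, which lets us place it inside follower costs that have Lipschitz Hessians. Put $R_m=2^{3m/4}$. The proof is in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:hard}
Let $T=2^M$, and let $a_j,b_{j,i}\in\R^d$ be unit vectors for $j\in[T]$ and $i\in[K]$. There are a number $\cR\ge1$, depending only on $T$, and functions $\psi_0,\dots,\psi_M,\psi_*$ of $P=(P_j)$ and $O=(O_{j,i})$, where $P_j,O_{j,i}\in\R^d$, with the following properties. Write $\Psi$ for their sum.
\begin{enumerate}[label=(\alph*),nosep]
\item $\|\nabla^a\psi_m\|\le C2^mR_m^{-a}$ for $a=0,1,2$, and $\|\nabla^3\psi_m\|\le C2^{-11m/12}$. Also $\|\nabla\psi_*\|\le CT^{1/4}$, and $\nabla\psi_*$ is $C/T$-Lipschitz.
\item $\Psi(0)-\inf\Psi\le C_1T$ for an absolute constant $C_1$. The values $\psi_m(0)$ do not depend on the vectors.
\item Call $j$ \emph{silent} at $(P,O)$ if $|\ip{b_{j,i}}{O_{j,i}}|\le\|O_{j,i}\|/(3\cR)$ for all but at most $K/8$ indices $i$. Each function has a \emph{$j$-th truncation}, determined by $a_1,\dots,a_j$ and the $b_{j',i}$ with $j'<j$. It equals this truncation near any point at which $j,\dots,T$ are silent.
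\item Let $\mathcal T_j:\R^d\to(\R^d)^K$ be linear, with $\|\mathcal T_j\|\le1$ and $\ip{b_{j,i}}{(\mathcal T_jx)_i}=\ip{a_j}{x}/\sqrt K$. Put $\Phi(X)=\Psi(X,(\mathcal T_jX_j)_j)$. Then $\|\nabla\Phi(X)\|\ge1/2$ whenever $|\ip{a_T}{X_T}|\le\|X\|/\cR$.
\end{enumerate}
\end{lemma}

\subsection{The Hard Games}
From here on, $r$ indexes layers. Let $n=\lfloor\kappa_g/1000\rfloor$ for part (a) and $n=\lfloor\kappa_V/1000\rfloor$ for part (b). Set
\[
K=\lfloor k/2\rfloor,\qquad\nu=2\mu,\qquad\theta=5n\nu,\qquad\beta=L/100.
\]
For a small absolute constant $c_1$, define a length $s$ and a cost $\tau$ by $\tau=c_1\Lambda s^2$ and $\tau\beta/(\nu s)=4\epsilon$. Let $T=2^M$ be the largest power of two with $C_1\tau T\le\Delta$.

\paragraph{The relay}
The leader plays $x=(x_1,\dots,x_T)\in(\R^d)^T$. For each $j$ there are layers $\xi_{j,1},\dots,\xi_{j,5n}\in(\R^d)^K$, and $\xi_{j,0}=0$. The $i$-th block of a layer belongs to follower $i$ if the layer is odd, and to follower $K+i$ if it is even. These two followers form \emph{pair $i$}. If $k$ is odd, the last follower pays $\nu y_k^2/2$.

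Let $\mathcal I$ and $\mathcal O$ be the sets of odd indices in $[1,2n]$ and in $(3n,5n]$. Each has $n$ elements. Let $U:\R^d\to(\R^d)^K$ be the isometry $Uv=(v,\dots,v)/\sqrt K$. The gradient operator on the layers is
\begin{equation}\label{eq:relay}
V_{j,r}=\nu\xi_{j,r}+\theta\big(\Pi_{j,r}\xi_{j,r}-Q_{j,r}\xi_{j,r-1}\big)-\frac\beta{\sqrt n}\,\mathbf 1[r\in\mathcal I]\,Ux_j .
\end{equation}
The matrices come from one of two families.
\begin{itemize}[leftmargin=*]
\item \emph{Family (a).} All $\Pi_{j,r}$ are the identity. For $t\in[n]$, the matrix $Q_{j,2n+t}$ is block diagonal with orthogonal blocks $Y_{j,1,t},\dots,Y_{j,K,t}$. The other $Q_{j,r}$ are the identity. Put $b_{j,i}=Y_{j,i,n}\cdots Y_{j,i,1}a_j$.
\item \emph{Family (b).} For $r\le2n$, let $\Pi_{j,r}=Q_{j,r}=UU^\top$. For $r>2n$, let $\Pi_{j,r}=\mathbf e_{j,r}\mathbf e_{j,r}^\top$ and $Q_{j,r}=\mathbf e_{j,r}\mathbf e_{j,r-1}^\top$. Here $\mathbf e_{j,2n}=Ua_j$, and $\mathbf e_{j,r}=Ub_j$ for $r>3n$. For $2n<r\le3n$, the $i$-th block of $\mathbf e_{j,r}$ is $\mathbf 1[i\in\mathcal S_{j,r}]\,e_{j,r}/\sqrt{|\mathcal S_{j,r}|}$, where $\mathcal S_{j,r}\subseteq[K]$ has at least $K/2$ elements. The vectors $b_j,e_{j,r}\in\R^d$ have unit length. Put $b_{j,i}=b_j$.
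\end{itemize}
No follower owns blocks in adjacent layers. So follower $i$'s diagonal block $A_{ii}$ of \eqref{eq:relay} is symmetric, and the cost $\ip{y_i}{V_i}-\frac12\ip{y_i}{A_{ii}y_i}$ has own-action gradient $V_i$. We use these costs.

\paragraph{The leader's cost}
Let $\omega=5n/(5n+1)$ and
\[
\gamma_1=\sum_{r,r'\in\mathcal I,\ r'\le r}\frac{\omega^{r-r'}}{n(5n+1)},\qquad
\gamma_2=\sum_{r\in\mathcal O,\ r'\in\mathcal I}\frac{\omega^{r-r'}}{n(5n+1)} .
\]
Evaluate the functions of Lemma~\ref{lem:hard} at
\[
P_j=\frac1{\gamma_1s\sqrt n}\sum_{r\in\mathcal I}U^\top\xi_{j,r},\qquad O_j=\frac1{\gamma_2s\sqrt n}\sum_{r\in\mathcal O}\xi_{j,r}.
\]
If $\ell_{f,1}\ge\Lambda/2$, let $f=\tau\Psi$. Otherwise let $\alpha_m=\sqrt K\,\ell_{f,0}2^{-m/12}/7$. Give each follower $K+i$, $i\in[K]$, extra scalar actions $w_{i,0},\dots,w_{i,M}$ and the extra cost
\begin{equation}\label{eq:extra}
\sum_m\frac\nu2w_{i,m}^2-\mathcal N_i,\qquad \mathcal N_i=\sum_m\frac{\nu\tau}{\alpha_m}\,sR_m\,\chi\Big(\frac{w_{i,m}}{sR_m}\Big)\psi_m ,
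\end{equation}
and let $f=\frac1K\sum_{i,m}\alpha_mw_{i,m}+\tau\psi_*$. Here $\chi$ is a fixed smooth odd function with $0\le\chi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$.

\begin{lemma}\label{lem:embed}
Under the hypotheses of Theorem~\ref{thm:lower}, we have $T\ge2$ and $T=\Theta(T_\epsilon)$. Every game in either family belongs to the class in that theorem, with $x^0=0$ and with $y^0$ independent of the hidden vectors, matrices and sets. Moreover,
\begin{equation}\label{eq:large}
|\ip{a_T}{x_T}|\le\|x\|/\cR\quad\Longrightarrow\quad\|\nabla F(x)\|\ge2\epsilon .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:missing}. Below, the \emph{blocks} of a query are its components in $\R^d$. Their number does not depend on $d$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Use family (a). Draw the $a_j$ uniformly from the sphere and the $Y_{j,i,t}$ from Haar measure, all independently. Write $e_{j,i,t}=Y_{j,i,t}\cdots Y_{j,i,1}a_j$ and $e_{j,i,0}=a_j$. By averaging, it suffices to treat each fixed value of the algorithm's random seed. Since $n\ge8$, we may pad the algorithm to $T-1$ \emph{stages} of $\lfloor Kn/8\rfloor$ queries each. After the output, append a stage $T$ with no queries.

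\emph{A simulation.} Stage $j$ consists of the following elementary steps.
\begin{enumerate}[nosep]
\item Reveal $a_j$.
\item For each query, record its blocks. If it goes to pair $i$, then for $t=n,n-1,\dots,1$ in this order, and for all $j'$, reveal the products of $Y_{j',i,t}$ and $Y_{j',i,t}^\top$ with the blocks of the query. Answer using these products and the $j$-th truncations.
\item Close the stage by revealing all $e_{j,i,t}$, through products in increasing order of $t$.
\end{enumerate}
The blocks of $\hat x$ are recorded before stage $T$. Every answer is a function of what has been revealed. Let $\mathcal K_l\subseteq\R^d$ be the span of everything recorded or revealed up to step $l$. Let $\mathcal D_l(Y)\subseteq\mathcal K_l$ be the span of the inputs of products with $Y$ and the outputs of products with $Y^\top$. This is the subspace on which $Y$ is known. The number of steps and the dimensions of these spaces are at most some $N_0$ independent of $d$. Write $\mathrm{pr}_{\mathcal K}$ for orthogonal projection onto $\mathcal K$.

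Given the history, the matrices and the unrevealed $a_j$ are independent. Those $a_j$ are uniform, and each $Y$ is uniform among the orthogonal matrices with the known values on $\mathcal D_l(Y)$. This follows by induction from the invariance of Haar measure, since each step observes one object in a way determined by the history.

Condition also on $e_{j,i,t-1}$, which does not involve $Y=Y_{j,i,t}$. Then $e_{j,i,t}-Y\mathrm{pr}_{\mathcal D_l(Y)}e_{j,i,t-1}$ is uniform on a sphere of radius at most $1$, in a subspace of dimension at least $d-N_0$. Its projection on $\mathcal K_l$ has mean square at most $N_0/(d-N_0)$. Put $\delta_0=1/(3(n+1)\cR)$ and take $d$ large. By Markov's inequality and a union bound, with probability at least $3/4$ we have, for all $l,j,i,t$,
\begin{equation}\label{eq:good}
\|\mathrm{pr}_{\mathcal K_l}e_{j,i,t}\|\le\|\mathrm{pr}_{\mathcal D_l(Y_{j,i,t})}e_{j,i,t-1}\|+\delta_0,\qquad
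\|\mathrm{pr}_{\mathcal K_l}a_j\|\le\delta_0\ \text{ while $a_j$ is unrevealed}.
\end{equation}
Assume this event.

\emph{One link per query.} Suppose pair $i$ receives fewer than $n$ queries in stage $j$. Let $l_0$ be the step just before $a_j$ is revealed. For $t\ge1$, let $l_t$ be the step just before the products with $Y_{j,i,t}$ in the $t$-th query of stage $j$ to pair $i$. If there is no such query, let $l_t$ be the last step before the closing of the stage.

Every product with $Y_{j,i,t}$ up to step $l_t$ belongs to an earlier stage or to one of the first $t-1$ of these queries. Within a query, products are made in decreasing order of $t$. Hence $\mathcal D_{l_t}(Y_{j,i,t})\subseteq\mathcal K_{l_{t-1}}$. Induction with \eqref{eq:good} gives
\[
\|\mathrm{pr}_{\mathcal K_{l_n}}b_{j,i}\|\le(n+1)\delta_0=1/(3\cR).
\]
The space $\mathcal K_{l_n}$ contains the blocks of all queries in stages $1,\dots,j$, and hence their vectors $O_{j,i}$.

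At most $K/8$ pairs receive $n$ or more queries in stage $j$. So $j$ is silent at every query of stages $1,\dots,j$, for each $j\le T$. By Lemma~\ref{lem:hard}(c), all simulated answers are the true ones, and the true run equals the simulated run. Finally, \eqref{eq:good} gives $|\ip{a_T}{\hat x_T}|\le\delta_0\|\hat x\|$, so \eqref{eq:large} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $K=1$, then $\kappa_V\le\sqrt3\,\kappa_g$ and part (a) suffices. Let $K\ge2$ and use family (b). Pad the algorithm to \emph{phases} of $\lfloor K/2\rfloor$ queries, indexed lexicographically by $(j,r)$ with $j<T$ and $2n<r\le3n$. This allows $\Theta(k\kappa_VT_\epsilon)$ queries. Take $d$ larger than the total number of blocks in the queries and the output. Call a unit vector \emph{fresh} if it is orthogonal to all blocks seen so far.

Just before phase $(j,2n+1)$, choose a fresh $a_j$. After phase $(j,r)$, choose a fresh $e_{j,r}$, and let $\mathcal S_{j,r}$ be the set of pairs not queried in that phase. It has at least $K/2$ elements. After phase $(j,3n)$, also choose a fresh $b_j$. After the output, choose fresh vectors for $j=T$ and take $\mathcal S_{T,r}=[K]$.

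For $r>2n$, the only hidden term that layer $(j,r)$ contributes to the cost of its owner in pair $i$ is
\begin{equation}\label{eq:term}
\theta\big[t_{r,i}(t_r-t_{r-1})-\tfrac12t_{r,i}^2\big],\qquad t_r=\ip{\mathbf e_{j,r}}{\xi_{j,r}},\quad t_{r,i}=\ip{(\mathbf e_{j,r})_i}{(\xi_{j,r})_i}.
\end{equation}
During phase $(j,r)$, answer using the $j$-th truncations, and omit \eqref{eq:term} for layer $(j,r)$ and all later layers. Everything that remains has already been chosen.

These answers are correct for the final game. For layer $(j,r)$, a queried pair is not in $\mathcal S_{j,r}$, so its term is identically zero. For each later layer, freshness makes all three linear forms in \eqref{eq:term} vanish at the query, so the term has zero value and gradient. Freshness of $b_j,\dots,b_T$ makes $j,\dots,T$ silent. Finally $\ip{a_T}{\hat x_T}=0$, so \eqref{eq:large} applies.
\end{proof}

\paragraph{Conclusion}
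A regular equilibrium branch can be optimized with gradients alone, at the same worst-case leading cost as a strongly monotone subgame. That cost is $\Theta(k\kappa_VT_\epsilon)$ for deterministic algorithms and $\Theta(k\kappa_gT_\epsilon)$ for randomized ones.

\paragraph{Future Work}
Our results assume exact gradients and unconstrained actions. We do not know whether the gain from sampling survives noise or constraints. We also do not know the exact complexity when the dimension $N$ is prescribed.

\appendix
\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
The notation in this proof is local. Split $J=J(z)$ into $b$ row blocks $J_i$ of norm at most $\lambda$. In the randomized mode the blocks are the followers, so $(b,\lambda)=(k,\ell_{g,1})$ and a block product costs $2$ queries. In the deterministic mode $(b,\lambda)=(1,L)$ and a block product costs $2k$ queries. Put
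\[
\alpha=\mu^2/4,\qquad\theta=\frac{\sqrt\alpha}{2b\lambda},\qquad t_0=\lceil12/\theta\rceil,\qquad
\phi(v)=\tfrac12\|J^\top v-q_1\|^2-\ip{q_2}{v}.
\]
Here $(q_1,q_2)=(q,0)$ if $A=J^\top$, and $(q_1,q_2)=(0,q)$ if $A=J$. The function $\phi$ is $\alpha$-strongly convex. With $v^*$ its minimizer, $\phi(v)-\phi(v^*)=\frac12\|J^\top(v-v^*)\|^2$.

Start from $v=w=0$. In each step draw $i\in[b]$ uniformly and set
\[
\bar v=\frac{v+\theta w}{1+\theta},\qquad v^+=\bar v-\frac g{\lambda^2},\qquad w^+=(1-\theta)w+\theta\bar v-\frac{\theta b}\alpha g,
\]
where $g$ is block $i$ of $\nabla\phi(\bar v)=J(J^\top\bar v-q_1)-q_2$, padded with zeros. We store $J^\top v$ and $J^\top w$. A step then needs one product with $J_i$ and one with $J_i^\top$. We take at most $2t_0$ steps, which gives the stated query counts.

\emph{Exact products.} Write $\nabla=\nabla\phi(\bar v)$. Given the past, $\E g=\nabla/b$ and $\E\|g\|^2=\|\nabla\|^2/b$. Using $\|J_i\|\le\lambda$ and $\theta(w-\bar v)=\bar v-v$, we get
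\begin{align*}
\E\phi(v^+)&\le\phi(\bar v)-\frac{\|\nabla\|^2}{2b\lambda^2},\\
\tfrac\alpha2\E\|w^+-v^*\|^2&\le\tfrac{(1-\theta)\alpha}2\|w-v^*\|^2+\tfrac{\theta\alpha}2\|\bar v-v^*\|^2+\theta\ip{\nabla}{v^*-\bar v}+(1-\theta)\ip{\nabla}{v-\bar v}+\frac{\|\nabla\|^2}{8b\lambda^2}.
\end{align*}
Bound the first inner product by strong convexity and the second by convexity, and add. For $\mathcal E=\phi(v)-\phi(v^*)+\frac\alpha2\|w-v^*\|^2$, this gives
\begin{equation}\label{eq:lyap}
\E\,\mathcal E^+\le(1-\theta)\mathcal E-\frac{3\|\nabla\|^2}{8b\lambda^2}.
\end{equation}

If $A=J^\top$, then $\mathcal E\le\|q\|^2$ initially. Return $v$ after $t_0$ steps. Its residual has $L^2$ norm at most $\sqrt2\,e^{-6}\|q\|$.

If $A=J$, then $\mathcal E\le\|J^{-1}q\|^2\le\|q\|^2/\alpha$ initially. So $\E\,\mathcal E\le\bar{\mathcal E}:=e^{-12}\|q\|^2/\alpha$ from step $t_0$ on. Return the average of $J^\top\bar v$ over the next $t_0$ steps. Its residual is the average of $\nabla$ over those steps. During them, $v$, $w$ and $\bar v$ are within $\sqrt{2\bar{\mathcal E}/\alpha}$ of $v^*$ in $L^2$. Since
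\[
bg=\frac\alpha\theta(w-w^+)+\alpha(\bar v-w)
\]
and the first term telescopes, the average of $bg$ has $L^2$ norm at most $4\sqrt{\alpha\bar{\mathcal E}}$. The vectors $bg-\nabla$ are martingale differences. By \eqref{eq:lyap}, their average has mean square at most
\[
\frac b{t_0^2}\sum\E\|\nabla\|^2\le\frac{8b^2\lambda^2\bar{\mathcal E}}{3t_0^2}\le\alpha\bar{\mathcal E}.
\]
So in both cases the residual has $L^2$ norm at most $5e^{-6}\|q\|\le\|q\|/32$.

\emph{Inexact products.} Rescale so that $\lambda=\|q\|=1$. A block product now has error at most $\zeta'=\sqrt k\,(4k\kappa_V)^{-C_0}$ times the norm of its input. Write $\mathsf P$ for quantities bounded by an absolute power of $4k\kappa_V$ that does not depend on $C_0$. These include $b$, $t_0$, $\|J\|$, $1/\alpha$ and the $L^2$ norms of the exact iterates.

Run the exact and inexact recursions with the same indices. Let $e_t$ be the difference between the computed $g$ at step $t$ and the true block gradient at the inexact run's own $\bar v$. Let $\varepsilon_t=\max_{t'<t}\|e_{t'}\|_{L^2}$. Three estimates hold in $L^2$ up to step $t$.
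\begin{enumerate}[nosep]
\item The pairs $(v,w)$ of the two runs differ by at most $\mathsf P\varepsilon_t$. Indeed, their difference follows the recursion with $q=0$, plus multiples of the $e_{t'}$. For $q=0$, the function $\sqrt{\mathcal E}$ is a norm, and \eqref{eq:lyap} says that a step does not increase it in $L^2$. So the errors add up by Minkowski's inequality.
\item The stored copies of $J^\top v$ and $J^\top w$ are wrong by at most $\mathsf P\zeta'(1+\varepsilon_t)$. Each update takes a convex combination of the old copies and adds a multiple of one product, whose input has norm at most $\mathsf P(1+\varepsilon_t)$.
\item Hence $\|e_t\|_{L^2}\le\mathsf P\zeta'(1+\varepsilon_t)$, since $e_t$ is $J_i$ times the storage error plus the error of one product.
\end{enumerate}
For large $C_0$, induction gives $\varepsilon_t\le2\mathsf P\zeta'\le1$. The two residuals then differ by at most $\mathsf P\zeta'\le1/32$ in $L^2$. So the computed residual has $L^2$ norm at most $1/16$. Markov's inequality gives (a). For $b=1$ there is no randomness, which gives (b).
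\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
We fix $c_1$ first and the constant $c$ of Theorem~\ref{thm:lower} afterwards. The definitions give $\tau/s=800\epsilon/\kappa_V$ and $\Delta/\tau=c_1T_\epsilon/800^2$. The first bound on $\epsilon$ yields $T=\Theta(T_\epsilon)$ and $T\ge2\Lambda/\ell_{f,1}\ge2$. Put $\varpi=\tau T^{1/3}/(s\ell_{f,0})$. Then $\varpi^3\le C\epsilon\Lambda\Delta/(\kappa_V\ell_{f,0}^3)$. So the second bound on $\epsilon$ makes $\varpi$ smaller than any prescribed absolute constant.

\emph{The relay.} Drop the index $j$, and let $(B\xi)_r=\Pi_r\xi_r-Q_r\xi_{r-1}$. In both families $\Pi_r$ is an orthogonal projection, $\|Q_r\|\le1$, and $Q_r=\Pi_rQ_r\Pi_{r-1}$ for $r\ge2$. Hence $\|B\|\le2$ and
\[
\ip{\xi}{B\xi}\ge\sum_r\|\Pi_r\xi_r\|^2-\sum_{r\ge2}\|\Pi_r\xi_r\|\,\|\Pi_{r-1}\xi_{r-1}\|\ge0 .
\]
So \eqref{eq:relay} is $2\mu$-strongly monotone. Its norm is at most $\nu+2\theta+\beta\le L/2$.

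In family (a), one follower's rows have norm at most $\nu+2\theta+\beta/\sqrt K$, and $\theta\le\ell_{g,1}/100$. In family (b), each block row of $\Pi_r$ has norm at most $\sqrt{2/K}$. So one follower's rows have norm at most $\nu+(2\sqrt2\,\theta+\beta)/\sqrt K$, and $\theta\le L/100$. Since $L\le\sqrt{3K}\,\ell_{g,1}$, both bounds are below $\ell_{g,1}/6$. The Hessian of each quadratic cost is at most three times this in norm, hence at most $\ell_{g,1}/2$.

The zero of \eqref{eq:relay} is given by
\[
\xi_{j,r}=\omega Q_{j,r}\xi_{j,r-1}+\frac{\beta\,\mathbf 1[r\in\mathcal I]}{(5n+1)\nu\sqrt n}\,Ux_j ,
\]
because these vectors lie in the ranges of the $\Pi_{j,r}$. Put $X=\beta x/(\nu s)$ and $\mathcal T_j=Q_{j,3n+1}\cdots Q_{j,2n+1}U$. At this zero, $P_j=X_j$ and $O_j=\mathcal T_jX_j$. In both families $\mathcal T_j$ satisfies the hypothesis of Lemma~\ref{lem:hard}(d). Since $\omega^{5n}\ge1/e$, we have $\gamma_1,\gamma_2\ge1/30$. So the map $\xi\mapsto(P,O)$ has norm at most $30/s$.

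\emph{Case $\ell_{f,1}\ge\Lambda/2$.} Sum the bounds in Lemma~\ref{lem:hard}(a) over $m$. This shows that $\nabla f$ has Lipschitz constant $C\tau/s^2=Cc_1\Lambda\le\ell_{f,1}$, and that $\|\nabla f\|\le C\tau T^{1/4}/s\le C\varpi\ell_{f,0}\le\ell_{f,0}$. The followers are quadratic, and $F(x)=\tau\Phi(X)$.

\emph{Case $\ell_{f,1}<\Lambda/2$.} Now $\mu\Lambda/\ell_{f,0}\le2\rho$. By Lemma~\ref{lem:hard}(a) and the product rule, the function $sR_m\chi(w_{i,m}/(sR_m))\psi_m$ has second derivative at most $C2^{m/4}/s$ and third derivative at most $C2^{-m/6}/s^2$. Multiply by $\nu\tau/\alpha_m$ and sum over $m$:
\[
\|\nabla^2\mathcal N_i\|\le\frac{C\mu\tau T^{1/3}}{\sqrt K\,\ell_{f,0}\,s}=\frac{C\mu\varpi}{\sqrt K}\le\frac\mu{\sqrt K},\qquad
\|\nabla^3\mathcal N_i\|\le\frac{C\mu\tau}{\sqrt K\,\ell_{f,0}\,s^2}\le\frac{Cc_1\rho}{\sqrt K}\le\frac\rho{\sqrt k}.
\]
So the terms $\mathcal N_i$ change $DV$ by at most $\mu$ in norm. The subgame is therefore $\mu$-strongly monotone, $V$ is $L$-Lipschitz, and each $\nabla g_i$ is $\ell_{g,1}$-Lipschitz. Each $\nabla^2g_i$ is Lipschitz with constant $\rho/\sqrt k\le\ell_{g,2}$, so $DV$ is $\rho$-Lipschitz.

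The linear part of $f$ has gradient norm $(\sum_m\alpha_m^2/K)^{1/2}\le\ell_{f,0}/2$. The part $\tau\psi_*$ has gradient norm at most $C\varpi\ell_{f,0}\le\ell_{f,0}/2$. Its gradient has Lipschitz constant $Cc_1\Lambda/T\le\ell_{f,1}$.

The vectors $P$ and $O$ involve only odd layers, which the followers $K+i$ do not own. So \eqref{eq:extra} leaves the equations \eqref{eq:relay} unchanged. Also $|\tau\psi_m/\alpha_m|\le C\varpi sR_m\le sR_m$, and $\chi'=1$ on $[-1,1]$. Hence $w_{i,m}=\tau\psi_m/\alpha_m$ solves the remaining equations, and this is the unique equilibrium. Substituting it into $f$ gives $F(x)=\tau\Phi(X)$ again.

\emph{Conclusion.} In both cases Lemma~\ref{lem:hard}(b) gives $F(0)-\inf F\le C_1\tau T\le\Delta$, and it shows that $y^*(0)$ does not depend on the hidden data. Finally $\nabla F(x)=4\epsilon\nabla\Phi(X)$, so Lemma~\ref{lem:hard}(d) gives \eqref{eq:large}.
\end{proof}

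\section{Auxiliary Lemmas}\label{app:aux}
We first build two functions of $p,q\in\R^T$. A soft binary search tree pushes the coordinates upward one at a time. A penalty rules out very negative coordinates. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\subsection{The Tree}
Let $\varphi_0(t)=4\chi(t/4)+8$ and $\varphi(t)=\chi(t-3)+\chi(2)$. Both are nondecreasing. The first takes values in $[0,16]$ and has slope $1$ on $[-4,4]$. The second takes values in $[0,4]$, vanishes on $(-\infty,1]$, and has slope $1$ on $[2,4]$. Let $A_0=16$ and $A_m=2A_{m-1}+8R_m$. Since $\sum_mR_m2^{-m}<\infty$, we have $A_m\le C2^m$.

A dyadic interval $I\subseteq[T]$ of length $2^m$ has \emph{level} $m$. For a leaf, put $H_{\{j\}}=E_{\{j\}}=-\varphi_0(p_j)$. For $m\ge1$, let $I^-$ and $I^+$ be the left and right halves of $I$, let $\midp I=\max I^-$, and put
\begin{gather*}
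G_I=\sigma(q_{\midp I}/R_m-2),\qquad H_I=(1-G_I)H_{I^-}+G_IH_{I^+}+E_I,\\
E_I=-A_{m-1}G_I-R_m\varphi(q_{\midp I}/R_m)-R_m\varphi(q_{\max I}/R_m).
\end{gather*}
By induction, $-A_m\le H_I\le0$. Unrolling the recursion gives $H_{[T]}=\sum_I\pi_IE_I$, where $\pi_{[T]}=1$, $\pi_{I^-}=(1-G_I)\pi_I$ and $\pi_{I^+}=G_I\pi_I$.

\begin{lemma}\label{lem:tree}
The function $u\mapsto H_{[T]}(u,u)$ is nonincreasing in each coordinate. If $\min_ju_j\ge-3$ and $u_T\le1$, then its partial derivative is at most $-1$ in some coordinate $j$ with $u_j\le3T$.
\end{lemma}
\begin{proof}
Set $p=q=u$ and write $\partial_j=\partial/\partial u_j$. Then
\[
\partial_jH_I=(1-G_I)\partial_jH_{I^-}+G_I\partial_jH_{I^+}+(H_{I^+}-A_{m-1}-H_{I^-})\,\partial_jG_I-\mathbf 1[j\in\{\midp I,\max I\}]\,\varphi'(u_j/R_m).
\]
By induction all four terms are nonpositive. This proves the first claim.

For the second, walk down from $[T]$. At $I$ of level $m\ge1$, go to $I^-$ if $u_{\midp I}<2R_m$, and to $I^+$ if $u_{\midp I}>3R_m$. Otherwise stop. The chosen half has coefficient $1$ in the display, so $\partial_jH_{[T]}\le\partial_jH_I$ for every visited $I$ and every $j$. If the walk stops above the leaves, the last term equals $-1$ for $j=\midp I$, and $u_j\le3R_m\le3T$.

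Suppose the walk reaches a leaf $\{j\}$. If $u_j\le4$, then $\partial_jH_{\{j\}}=-1$. In this case $u_j\le3T$ as well: this is clear for $T\ge2$, and for $T=1$ we have $u_j\le1$. If $u_j>4$, then $j<T$. So $j=\midp I$ for a visited $I$, of level $m'$ say, at which the walk went left. Thus $2R_1<u_j<2R_{m'}\le3T$. Choose $1\le m<m'$ with $2R_m\le u_j<2R_{m+1}\le4R_m$. The visited interval of level $m$ has maximum $j$, and its last term equals $-1$.
\end{proof}

\subsection{The Penalty}
Let $\vartheta_m=1+2^{-(m+1)/12}$ for $m\ge-1$, so that $\vartheta_{-1}=2$. For $m\ge0$, let $h_m$ vanish on $[-\vartheta_m,\infty)$ and satisfy
\[
h_m''(t)=2\sigma\Big(\frac{-t-\vartheta_m}{\vartheta_{m-1}-\vartheta_m}\Big).
\]
Then $0\le h_m''\le2$, $|h_m'''|\le C2^{m/12}$, $(h_m')^2\le4h_m$, and
\begin{equation}\label{eq:h}
0\le h_m(t)\le(-t-\vartheta_m)_+^2,\qquad 2(-t-\vartheta_{m-1})_+\le-h_m'(t)\le2|t| .
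\end{equation}
Put $S_m=\sum_jh_m(q_j)$ and $S_*=\sum_j(-q_j-1)_+^2$, and define
\[
W_m=2^m\chi(S_m/4^m)\quad(0\le m\le M),\qquad W_*=\sqrt{T^2+S_*}.
\]
Each of these functions is nonincreasing in every coordinate. Its $j$-th partial derivative vanishes when $q_j\ge-1$.

\begin{lemma}\label{lem:wall}
If $\min_jq_j<-3$, then one of $W_0,\dots,W_M,W_*$ has gradient norm at least $1/\sqrt2$.
\end{lemma}
\begin{proof}
Put $S_{-1}=\sum_j(-q_j-2)_+^2>1$. By \eqref{eq:h}, $\|\nabla S_m\|^2\ge4S_{m-1}$ for all $m\ge0$. If some $0\le m\le M$ has $S_m\le4^m$, take the least one. Then $S_{m-1}>4^{m-1}$, so $\|\nabla W_m\|=2^{-m}\|\nabla S_m\|\ge1$. Otherwise $S_*\ge S_M>T^2$, and $\|\nabla W_*\|^2=S_*/(T^2+S_*)\ge1/2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
For $\cR\ge1$, let
\[
o_j=(\ip{b_{j,i}}{O_{j,i}})_{i\in[K]},\qquad\bar o_j=\frac1{\sqrt K}\sum_io_{j,i},\qquad Z_j=(o_j,O_j/\cR).
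\]
The linear map $O\mapsto Z$ has norm at most $\sqrt2$. Substitute
\[
p_j=\ip{a_j}{P_j},\qquad q_j=\bar o_j\,\sigma\big(4\bar o_j^2/\|Z_j\|^2-1\big),
\]
with $q_j=0$ when $Z_j=0$. Define
\[
\psi_m=\sum_{|I|=2^m}\pi_IE_I+W_m,\qquad\psi_*=W_*+\Gamma\sqrt{\cR^2+\|P\|^2},\qquad\Gamma=C_2T^{1/4},\qquad\cR=6\Gamma T,
\]
where $C_2$ is a large absolute constant.

\emph{Part (a).} As a function of $Z_j$, the quantity $q_j$ is positively homogeneous of degree one, and $|q_j|\le\|Z_j\|$. Away from zero it is a fixed smooth function of a unit linear form and of $\|Z_j\|^2$. So $\|\nabla^aq_j\|\le C\|Z_j\|^{1-a}$ for $a\le3$, with $C$ independent of the dimension. The functions of $q_j/R_m$ that appear in $G_I$ and $E_I$ are constant where $\|Z_j\|\le R_m$. The chain rule gives, for $I$ of level $m$ and $0\le a\le3$,
\[
\|\nabla^aG_I\|\le CR_m^{-a},\qquad\|\nabla^aE_I\|\le C2^mR_m^{-a}.
\]
Let $\Sigma_a^m=\sum_{|I|=2^m}\|\nabla^a\pi_I\|$. Then $\Sigma_0^m=1$, and $\Sigma_a^M=0$ for $a\ge1$. The product rule gives
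\[
\Sigma_a^{m-1}\le\Sigma_a^m+C\sum_{a'=1}^aR_m^{-a'}\Sigma_{a-a'}^m .
\]
By induction on $a$ and summation of a geometric series, $\Sigma_a^m\le CR_m^{-a}$. So the tree part of $\psi_m$ has $a$-th derivative at most $C2^mR_m^{-a}$ for $a\le3$.

Each summand $h_m(q_j)$ vanishes where $\|Z_j\|\le1$, and $|h_m'(q_j)|\le2\|Z_j\|$. The summands depend on disjoint variables. Hence
\[
\|\nabla S_m\|^2\le CS_m,\qquad\|\nabla^2S_m\|\le C,\qquad\|\nabla^3S_m\|\le C2^{m/12}.
\]
The function $W_m$ is constant where $S_m\ge2\cdot4^m$. So its derivatives of orders $0,1,2,3$ are at most $C2^m$, $C$, $C2^{-m}$ and $C2^{-11m/12}$. This proves the bounds on $\psi_m$.

In the same way, $\|\nabla S_*\|^2\le CS_*$ and $\nabla S_*$ is $C$-Lipschitz. So $\|\nabla W_*\|\le C$ and $\nabla W_*$ is $C/T$-Lipschitz. The radial term has gradient norm at most $\Gamma$ and Hessian norm at most $\Gamma/\cR=1/(6T)$.

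\emph{Part (b).} The tree takes values in $[-A_M,0]$, and every other term is minimized at the origin. At the origin $p=q=0$, whatever the vectors are.

\emph{Part (c).} Define the $j$-th truncation by replacing $q_j,\dots,q_T$ and $p_{j+1},\dots,p_T$ with zero. If $j'$ is silent, the Cauchy--Schwarz inequality gives
\[
|\bar o_{j'}|\le\frac{\|o_{j'}\|}{\sqrt8}+\frac{\|O_{j'}\|}{3\cR}\le\frac{\|Z_{j'}\|}2 ,
\]
so $q_{j'}=0$. If $j,\dots,T$ are silent, then by continuity $|q_{j'}|<1$ nearby for all $j'\ge j$. Each $q_{j'}$ enters only through functions that are constant on $[-1,1]$. For $j'>j$, the variable $p_{j'}$ enters only through $\pi_{\{j'\}}E_{\{j'\}}$. The weight $\pi_{\{j'\}}$ contains the factor $G_I$ with $\midp I=j'-1$, which is zero nearby. So the truncation changes nothing there.

\emph{Part (d).} By the estimates in part (a), the terms of $\Phi$ other than the radial one have total gradient norm at most $CT^{1/4}$, with $C$ independent of $C_2$. If $\|X\|\ge\cR$, the radial term has gradient norm at least $\Gamma/\sqrt2$. For large $C_2$ this gives $\|\nabla\Phi(X)\|\ge1$.

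Now let $\|X\|<\cR$, and put $u_j=\ip{a_j}{X_j}$. Then $\bar o_j=u_j$ and $\|Z_j\|^2\le u_j^2+1$. So $q_j=u_j$ if $|u_j|\ge1$, and otherwise both lie in $[-1,1]$. On this open ball we may therefore put $p=q=u$. The derivative of the radial term along $a_j$ in block $j$ is $\varsigma u_j$, where $0<\varsigma\le1/(6T)$. These $T$ directions are orthonormal. The hypothesis gives $u_T\le1$.

If $\min_ju_j\ge-3$, take $j$ from Lemma~\ref{lem:tree}. The penalties are nonincreasing, so the derivative of $\Phi$ in that direction is at most $-1+3T\varsigma\le-1/2$.

If $\min_ju_j<-3$, consider the directions with $u_j<0$. The tree, the penalties and the radial term all have nonpositive derivatives in these directions, and the penalty gradients are supported on them. Lemma~\ref{lem:wall} gives $\|\nabla\Phi(X)\|\ge1/\sqrt2$. \qed

\end{document}
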